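# A Finite-Time Detector Bank for Switching Attacks on Nonlinear Congested Traffic with Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who corrupts the switching command of a ramp meter changes the inflow of a freeway whose driving mode is itself unknown. Ghosh and Roy proposed a bank of detectors for this problem and analyzed it on the linearized Aw–Rascle–Zhang (ARZ) model under matrix inequality conditions. We construct a bank for the nonlinear model that needs no such conditions. The demand is assumed known, and the traffic must stay in a known compact set of congested states. This set can be arbitrarily large, and shocks are allowed. Each detector is a scalar Hamilton–Jacobi equation for travel times. Once the mode has been constant for a finite time, the matching detector recovers the number of vehicles added or withheld by the attack, with an error linear in the uncertainties. Stability and robustness of the residual follow. Sensitivity holds for attacks with a minimum size and dwell time, provided that the modes have separated outflow ranges or that each attack moves enough vehicles. Without these provisos, the residual vanishes only if attack-free traffic reproduces the data on a slightly shorter window. Finally, we give two modes for which no scheme is both stable and sensitive to arbitrary attack signals.

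## 1 Introduction

In hierarchical ramp metering, a supervisor estimates the driving mode of a freeway and tells a local meter which control law to apply. If this command is blocked or falsified, the meter releases the wrong number of vehicles. A monitor at the outlet must notice this without knowing the mode or the initial state of the road.

Ghosh and Roy [1] posed this problem for the ARZ model [2, 3]. They run one backstepping detector per mode and take the smallest output as the residual. Their Theorem 1 gives linear matrix inequalities (LMIs) as sufficient conditions for four properties: exponential stability (ES), anomaly/uncertainty-to-residual stability (AURS), robustness and sensitivity. We keep their plant and their sensor, and we design a bank whose guarantees hold for the nonlinear equations.

### 1.1 Related works

Detector banks for compromised switching appear in [4], performance criteria of the above type in [5], and backstepping attack detectors for the ARZ model in [6, 7]. Yu, Bayen and Krstic [8] designed an ARZ observer that uses the measured inflow. It converges in finite time for the linearized model, and its nonlinear guarantee is local. Fischer and Deutscher [9] identify faults in finite time for linear hyperbolic systems, when the faults follow a finite-dimensional signal model. Canepa and Claudel [10] detect spoofing by testing data for consistency with a first-order traffic model. The definition of undetectable attacks through indistinguishable outputs is standard for linear systems [11].

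Our construction draws on several earlier ideas. Li and Yu [12] exchange the roles of time and space to control small entropy solutions, when all families moving in one direction are linearly degenerate. Laval and Leclercq [13] describe first-order traffic by a Hamilton–Jacobi equation for passing times. Lagrangian Hamilton–Jacobi forms of second-order models are developed in [14, 15]. The proofs adapt the change of variables of Wagner [16], the one-sided estimate of Oleinik [17] and the doubling of variables of Crandall and Lions [18].

### 1.2 Research gap and contribution

The proof of [1, Theorem 1] concerns the linearization about an equilibrium. A wrong switch, however, makes the inflow jump, so the resulting flow need be neither small nor smooth. Moreover, the sensitivity condition $\Lambda_2^j\le0$ of that theorem cannot hold as printed, because $\Lambda_2^j$ has the positive diagonal entry $\Upsilon_{17}=\mu_{12}v_\star^\alpha+\Upsilon_6+\mu_{15}$. To our knowledge, no detection guarantee is available for large discontinuous ARZ solutions.

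For known demand and traffic in a known compact congested region, we obtain the following.

1. We construct a bank that is ES, AURS and robust for the nonlinear model in every fixed mode. No LMI, smallness or closed-loop stability hypothesis is needed.
2. The matching detector converges in finite time and measures the cumulative size of any attack.
3. We prove sensitivity to attacks with a minimum size and dwell time, under a separation condition on the modes or a size condition on the attack.
4. We show that a zero residual certifies an attack-free explanation of the data. We also show that sensitivity to all attack signals is impossible in general.

Section 2 sets up the model, Section 3 gives the scheme and the main theorem, and Section 4 gives the impossibility result. Section 5 concludes. The proofs are in the appendix.

**Notations:** Variable subscripts denote partial derivatives, $\|\cdot\|$ is the norm of $L^2(0,L)$, and $\operatorname{osc}_I f=\sup_I f-\inf_I f$. One-sided limits of measurable functions are essential limits. The letter $C$ denotes constants that depend only on the model parameters, the operating regions, the bound $\bar u$ and the design choices of Section 3.1.

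## 2 Problem Framework

### 2.1 Nonlinear traffic model under cyberattack

The mode $\alpha(t)\in\mathcal M=\{1,\dots,m\}$ is piecewise constant. Mode $j$ has pressure $p^j(\rho)=v_f^j(\rho/\rho_m)^\gamma$ and outlet density $\rho^j$. Its equilibrium is $v_\star^j=v_f^j-p^j(\rho^j)$, $q_\star^j=\rho^jv_\star^j$.

With density $\rho$, speed $v$, flux $q=\rho v$ and $w=v+p^\alpha(\rho)-v_f^\alpha$, the model of [1] has the conservative form

$$\rho_t+q_x=\eta_1,\qquad (\rho w)_t+(qw)_x=-\rho w/\tau+\eta_2, \tag{1}$$

$$q(0,t)=u+\delta,\qquad q(L,t)=y,\qquad w(L,t)=w_L^\alpha(y):=(y-q_\star^\alpha)/\rho^\alpha. \tag{2}$$

The last condition expresses $\rho(L,t)=\rho^\alpha$. The uncertainties $\eta_q,\eta_v$ of [1] enter through

$$\eta_1=(\eta_q-\rho\eta_v)/v,\qquad \eta_2=\rho\eta_v+(\gamma p+w)\eta_1. \tag{3}$$

The commanded inflow is $u=q_s+U_\sigma$, where $q_s(t)$ is the mainline demand and $U_\sigma$ is the control law selected by the supervisor. The attack is $\delta$. The monitor knows $u$ and the noisy measurement $y_m=y+\nu$.

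The characteristic speeds are $v$ and $-c$, where

$$c=\gamma p-v=\gamma(w+v_f^j)-(1+\gamma)v.$$

A state is *congested* if $v,c>0$. This is the regime in which the model takes one boundary condition at each end, and we assume that all equilibria are congested. For $v_-,c_->0$ and compact intervals $W^j$, define the operating regions

$$K^j=\{(v,w):\ w\in W^j,\ v\ge v_-,\ c\ge c_-\}.$$

In terms of $z=1/v$, the last two constraints read

$$z_-^j(w):=\frac{1+\gamma}{\gamma(w+v_f^j)-c_-}\le z\le z_+:=\frac1{v_-}.$$

We require that $0<z_-^j<z_+$ on $W^j$ and that $(v_\star^j,0)$ is interior to $K^j$. Every compact set of congested states lies in such a region.

Let $v_+$ be the largest speed in $\bigcup_jK^j$, and put $A_-=L/v_+$ and $A_+=L/v_-$. Let $Y^j$ be the compact interval of those $y$ with $(y/\rho^j,w_L^j(y))\in K^j$.

A *weak solution* on a time interval $I$ has $(v,w)\in K^\alpha$ and $y\in Y^\alpha$ almost everywhere (a.e.). It satisfies the first law in (1) weakly, with boundary fluxes $u+\delta$ and $y$. Between mode changes it satisfies the second law weakly, with outlet flux $yw_L^\alpha(y)$.

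We label each vehicle by its exit time $s$. Let $A(\xi,s)$ be the time it needs to cover the last $\xi$ units of road. It passes $x=L-\xi$ at time $P(\xi,s)=s-A(\xi,s)$, and it enters at time $E(s)=P(L,s)$.

**Definition 1.** A *travel-time function* of a weak solution is a locally Lipschitz function $A$ on $[0,L]\times\mathbb R$ such that:

- $A(0,s)=0$ and $A$ is nondecreasing in $\xi$;
- $P_s$ is locally bounded below by positive constants;
- $A_\xi=1/v(L-\xi,P)$ a.e. where $P\in I$.

The solution is *admissible* if it has a travel-time function with the following property. For a.e. $s$, the slope $A_\xi(\cdot,s)$ has one-sided limits and no upward jump at each $\xi\in(0,L]$ for which $P$ is interior to $I$.

Every weak solution with locally bounded uncertainties has a travel-time function (Lemma 1). Admissibility is thus only an entropy condition: vehicles may brake abruptly but may not accelerate abruptly, as in [19]. The speed is continuous across a contact discontinuity and drops across a Lax shock. Piecewise smooth solutions with such jumps are therefore admissible. So are BV solutions with such jumps, by slicing in the coordinates $(\xi,s)$ [20, Section 3.11].

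### 2.2 Cyberattack policies and their impact

Under denial of switching or false data injection, the meter runs a wrong mode $\tilde\sigma$, so that $\delta=U_{\tilde\sigma}-U_\sigma$.

We call $\delta$ a *$(\theta,\delta_0)$-attack*, with $\theta,\delta_0>0$, if every time at which $\delta\ne0$ lies in an interval of length $\theta$ on which $\delta$ has one sign and $|\delta|\ge\delta_0$. The control laws of [1] are affine in $y$. Without noise, they produce such attacks whenever distinct laws differ throughout $Y^\alpha$ and each corrupted pair $(\sigma,\tilde\sigma)$ is held for at least $\theta$.

For an arbitrary $\delta$ and a window length $h$, we measure the impact by

$$D(t)=\operatorname*{osc}_{s\in[t-h,t]}\int_0^{E(s)}\delta. \tag{4}$$

This is the largest net number of vehicles added or withheld during a subinterval of $[E(t-h),E(t)]$.

## 3 Cyberattack Detection Scheme

### 3.1 Detector dynamics and residual

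Choose any

$$T>L/v_-+L/c_-,\qquad h>A_+,$$

and define $c_0\in(0,c_-)$ by $T=L/v_-+L/c_0$.

In mode $j$, the reciprocal flux $1/q$ equals

$$\Phi^j(z,w)=\frac z{\rho_m}\left(\frac{v_f^j}{w+v_f^j-1/z}\right)^{1/\gamma},\qquad z_-^j(w)\le z\le z_+. \tag{5}$$

The detectors must also accept data from the wrong mode, so we extend this function. Let $\widetilde W^j$ be a compact interval that contains $W^j$ in its interior and on which $0<z_-^j<z_+$ still holds. For $w\in\widetilde W^j$, omitting the index $j$, set

$$\Phi(z,w)=\begin{cases}\Phi(z_-,w)\,\dfrac{1+(z-z_-)/l_0}{1-(z-z_-)(1/l_--1/l_0)},&z<z_-,\\[3mm] \Phi(z_+,w)+\bar\lambda(z-z_+)-(\bar\lambda-\lambda(w))\,z_+(1-z_+/z),&z>z_+.\end{cases} \tag{6}$$

Here $l_-=z_-+1/c_-$, $l_0=z_-+1/c_0$, $\lambda(w)=\Phi_z(z_+,w)$ and $\bar\lambda=2\max\lambda$. Also fix a smooth map $\chi^j:\mathbb R\to\widetilde W^j$ that is the identity on $W^j$ and has compactly supported derivative.

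Let $y^j(t)$ be the projection of $y_m(t)$ onto $Y^j$, and put

$$\vartheta^j(t,a)=w_L^j(y^j(t))\,e^{a/\tau},\qquad H^j(t,a,z)=y^j(t)\,\Phi^j\big(z,\chi^j(\vartheta^j(t,a))\big)-1.$$

The $j$th detector is

$$\hat a^j_t+H^j(t,\hat a^j,\hat a^j_\xi)=0,\qquad \hat a^j(0,t)=0,\qquad \hat a^j(\xi,0)=-\xi/c_0. \tag{7}$$

It is well posed for every measurable $y_m$ (Lemma 2). Its estimate of the travel times is

$$\bar a^j(\xi,t)=\min\{\hat a^j(\xi,t),\,T-\xi/c_0\}.$$

Let $\hat A^j(t)$ be the projection of $\bar a^j(L,t)$ onto $[A_-,A_+]$. For $t\ge T$ the detector has two outputs. The first compares the vehicles that have left with those that were commanded to enter:

$$Z^j(t)=\int_0^ty_m-\int_0^{t-\hat A^j(t)}u.$$

The second measures how far the reconstruction lies outside $K^j$. With $\vartheta^j$ evaluated at $(t,\bar a^j(\cdot,t))$, it is

$$\begin{aligned}\pi^j(t)={}&|y_m-y^j|+\max_\xi\operatorname{dist}(\vartheta^j,W^j)\\&+\max_{\xi\le\xi'}\operatorname{dist}\Big(\bar a^j(\xi',t)-\bar a^j(\xi,t),\ \Big[\int_\xi^{\xi'}z_-^j(\chi^j(\vartheta^j)),\ (\xi'-\xi)z_+\Big]\Big).\end{aligned} \tag{8}$$

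All quantities are expressed in fixed units. For $t\ge T+h$ the residual is

$$\zeta^j(t)=\operatorname*{osc}_{[t-h,t]}Z^j+\int_{t-h}^t\pi^j,\qquad r(t)=\min_j\zeta^j(t). \tag{9}$$

During the start-up period $t<T+h$ we set $r=0$.

### 3.2 Criteria for detector performance

Write $\bar\eta^2=\|\eta_q\|^2+\|\eta_v\|^2$ and let $\nu=0$. The criteria of [1] ask for the following, with constants $\Upsilon_i>0$ and $\epsilon\ge0$.

- **ES** ($\delta=0$, $\bar\eta=0$): $r^2(t)\le\Upsilon_2r^2(0)e^{-\Upsilon_1t}$.
- **AURS**: $r^2(t)\le\Upsilon_2r^2(0)e^{-\Upsilon_3t}+\Upsilon_4\sup(\delta^2+\bar\eta^2)$.
- **Robustness** ($\delta=0$): $\int_0^\infty r^2\le\Upsilon_5\int_0^\infty\bar\eta^2+\epsilon$.
- **Sensitivity** ($\bar\eta=0$): $\int_0^\infty r^2\ge\Upsilon_6\int_0^\infty\delta^2-\epsilon$.

In [1], the right sides of AURS and robustness also contain $\eta_q^2(L,t)$. We do not need this term.

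### 3.3 Travel-time transformation and error estimate

The first lemma turns (1) into two ordinary differential equations along each vehicle path. All fields are evaluated at $(L-\xi,P(\xi,s))$.

**Lemma 1.** *A weak solution with locally bounded uncertainties has a travel-time function. For any such function and a.e. $s$, the quantity $J=qP_s$ satisfies*

$$J_\xi=-\eta_1P_s,\qquad J(0,s)=y(s),\qquad J(L,s)=(u+\delta)(E(s))\,E'(s), \tag{10}$$

*as far as the path lies in $I$. As far as it also meets no mode change,*

$$(Jwe^{P/\tau})_\xi=-\eta_2e^{P/\tau}P_s,\qquad (Jw)(0,s)=yw_L^\alpha(y). \tag{11}$$

Without uncertainties this gives $J=y$ and $w=w_L^\alpha(y)e^{A/\tau}$. The identity $A_s=1-J/q$ is then exactly the equation in (7). Neither the inflow nor the attack appears in it.

Now fix $j$ and write $H=H^j$. The appendix shows that there are constants $\beta,\Lambda$ and $\ell\ge1/c_0$, independent of the data, such that $H$ is convex in $z$ and

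$$0<H_z\le\beta,\qquad |H_a|\le\Lambda,\qquad H(t,a,-1/c_0)=-1,\qquad H(t,a,\ell)\ge0. \tag{12}$$

Call a Lipschitz function $a$ on $[0,L]\times[t_0,t_0+S]$ *regular* if $a(0,s)=0$, $a(\xi,t_0)=-\xi/c_0$, and for a.e. $s$ its slope has one-sided limits and no upward jumps on $(0,L]$. Solutions of (7) are taken in this class.

We compare regular functions with a chain of $N$ differential equations. For $\Delta=L/N$ and $\xi_i=i\Delta$, let

$$\dot a_i=-H(s,a_i,z_i),\qquad z_i=\frac{a_i-a_{i-1}}\Delta,\qquad a_0=0,\qquad a_i(t_0)=-\frac{\xi_i}{c_0}. \tag{13}$$

**Lemma 2.** *(i) The equation $a_s+H(s,a,a_\xi)=0$ has exactly one regular a.e. solution. It satisfies $a\ge-\xi/c_0$ and $|a_\xi|\le\ell e^{\Lambda S}$. For some $M$ it also satisfies $a_{\xi\xi}\le M/\xi$ in distributions.*

*(ii) Let $a$ be regular, with $|a_\xi|\le\ell'$ for some $\ell'\ge\ell$. Suppose that $|a_s+H(s,a,a_\xi)|\le f(s)$ a.e., with $f$ integrable. Then*

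$$\max_i|a_i(s)-a(\xi_i,s)|\le e^{\Lambda S}\Big(\int_{t_0}^sf+\ell'\sqrt{2\beta S\Delta}\Big). \tag{14}$$

### 3.4 Guarantees for the detector bank

**Assumption 1.** The traffic is an admissible solution on $[0,\infty)$. The commanded inflow is known and satisfies $|u|\le\bar u$. The uncertainties are locally bounded, and $\nu$ is locally integrable.

We measure the perturbations by

$$\mathcal N[t_1,t_2]=\int_{t_1}^{t_2}\Big(|\nu|+\int_0^L(|\eta_1|+|\eta_2|)\,dx\Big)dt,\qquad \mathcal N(t)=\mathcal N[t-T-h,t].$$

We also set

$$B=2\bar u(A_+-A_-),\qquad \widetilde Y^j=q_\star^j+\rho^je^{-A_-/\tau}W^j,\qquad g=\min_{j\ne k}\operatorname{dist}(\widetilde Y^j,\widetilde Y^k),$$

with $g=\infty$ if $m=1$. If the equilibrium fluxes are distinct, then $g>0$ once the intervals $W^j$ are short enough or $L/\tau$ is large enough.

**Theorem 1.** *Consider the nonlinear model (1)–(2) under Assumption 1, with the bank (7)–(9).*

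**(a) Finite-time reconstruction.** *If $t\ge T$ and $\alpha=j$ on $(t-T,t)$, then*

$$\max_\xi|\bar a^j(\xi,t)-A(\xi,t)|\le C\mathcal N[t-T,t]. \tag{15}$$

*If $t\ge T+h$ and $\alpha=j$ on $(t-T-h,t)$, then for every attack*

$$|\zeta^j(t)-D(t)|\le C\mathcal N(t). \tag{16}$$

**(b) Lower bounds.** *For $t\ge T+h$ and arbitrary mode changes,*

$$r(t)\ge D(t)-B-\mathcal N(t). \tag{17}$$

*If the mode is constant on $(t-T-h,t)$, then also*

$$r(t)\ge\min\{D(t),\,hg/C\}-C\mathcal N(t). \tag{18}$$

**(c) Completeness.** *Suppose that $r(t)=0$ at some $t\ge T+h$. Then the data $(u,y_m)$ on $[t-h,t-A_+]$ are generated by an admissible solution on that interval with a constant mode and with no attack, uncertainty or noise.*

**(d) The four criteria.** *Let the mode be constant and let $\nu=0$. Then ES holds with $r\equiv0$, AURS holds, and robustness holds with $\epsilon=0$. Sensitivity holds for all $(\theta,\delta_0)$-attacks, provided that $h\ge2\theta+A_+$ and that either $g>0$ or $\delta_0\theta>B$.*

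*Proof.* See the appendix. ∎

**Remark 1 (comparison with other tests).** Consider any test on the data of an interval $[t-h,t-A_+]$, with $t\ge T+h$. Suppose that it never alarms for unperturbed, attack-free admissible traffic in a constant mode on that interval. By (c), it can alarm only if $r(t)>0$. In this qualitative sense the bank detects whatever such a test detects, with a delay of $A_+$.

**Remark 2 (changing driving patterns).** Suppose that mode changes are at least $2(T+h)$ apart. Then one of two consecutive windows of length $T+h$ contains no change. By (16) and the proof of (d), the residual $\min\{r(t),r(t-T-h)\}$ is ES, AURS and robust through all mode changes. The bound (17) applies to each of its two terms.

**Remark 3 (convergence time).** For one mode, $T$ can be taken close to $L/v_\star+L/c_\star$ as $(v_-,c_-)$ approaches the equilibrium values $(v_\star,c_\star)$. This is the convergence time of the linear observer in [8].

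**Remark 4 (implementation).** The proof of (a) identifies $\bar a^j(\cdot,t)$ with the regular solution started at time $t-T$. By Lemma 2, the chain (13) started at that time computes it within $CN^{-1/2}$. The residual is Lipschitz in these profiles, so it is computed to the same order.

## 4 Case Study: Modes That Hide an Attack

Theorem 1(d) restricts the attacks for which it asserts sensitivity. When the demand varies, some restriction is unavoidable.

**Proposition 1.** *Let two congested modes satisfy $q_\star^1=q_\star^2<\bar u$ and $v_\star^1\ne v_\star^2$. There is a periodic $C^1$ demand for which no residual computed from $(u,y,\sigma)$ is both ES in mode 2 and sensitive to all bounded signals $\delta$ in mode 1.*

For example, take $\gamma=1$ and $\rho_m=0.16$ veh/m. The modes $(v_f^1,\rho^1)=(30,0.12)$ and $(v_f^2,\rho^2)=(24,0.10)$ are congested. Both carry $0.9$ veh/s, at speeds of $7.5$ and $9$ m/s respectively.

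The attack built in the proof is a small continuous signal. The proposition does not assert that it arises from switching between given control laws.

## 5 Conclusion

Labelling vehicles by their exit times reduces the congested ARZ model to one scalar equation driven by the outlet flux. The resulting bank has finite memory and handles large solutions with shocks. In each fixed mode it is stable and robust without design inequalities, and it is sensitive under the conditions of Theorem 1(d). We have not optimized the constants or run simulations. Unknown demand and transitions to free flow are not covered.

## Appendix

### Proof of Lemma 1

We first extend $(\rho,q)$ to the plane. Outside $I$, continue $\rho$ by its weak trace and take $q$ to be a positive constant. Outside $[0,L]$, continue $q$ by its boundary flux and take $\rho$ to be a positive constant. The mass balance persists, with $\eta_1$ extended by zero.

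Mollify, and solve $P^\varepsilon_\xi=-(\rho^\varepsilon/q^\varepsilon)(L-\xi,P^\varepsilon)$ with $P^\varepsilon(0,s)=s$. Differentiation shows that $J^\varepsilon=q^\varepsilon P_s^\varepsilon$ satisfies

$$J^\varepsilon_\xi=-(\eta_1^\varepsilon/q^\varepsilon)J^\varepsilon.$$

Hence $P^\varepsilon_s$ is locally bounded above and below by positive constants, uniformly in $\varepsilon$. A subsequence of $P^\varepsilon$ converges locally uniformly to some $P$. By the Jacobian bounds and approximation of $\rho/q$ in $L^1_{\rm loc}$ by continuous functions, the right side of the differential equation converges in $L^1_{\rm loc}$. Thus $A=s-P$ is a travel-time function.

Now take any travel-time function. A balance law $\varrho_t+(\varrho v)_x=G$ with boundary fluxes $F_0,F_L$ means that

$$\iint(\varrho\varphi_t+\varrho v\varphi_x+G\varphi)\,dx\,dt=\int\big(F_L\varphi(L,t)-F_0\varphi(0,t)\big)dt$$

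for Lipschitz $\varphi$ with compact support in time. The map $(\xi,s)\mapsto(L-\xi,P)$ is locally bi-Lipschitz, and its Jacobian has modulus $P_s$. For $\psi(\xi,s)=\varphi(L-\xi,P)$ we have $\psi_\xi=-\varphi_x-\varphi_t/v$. The balance law is therefore equivalent to

$$\iint(-\varrho v\psi_\xi+G\psi)P_s\,d\xi\,ds=\int\big(F_L(s)\psi(0,s)-F_0(E)E'\psi(L,s)\big)ds. \tag{19}$$

The choice $\varrho=\rho$ gives (10). The choice $\varrho=\rho we^{t/\tau}$, $G=\eta_2e^{t/\tau}$, with test functions vanishing at the inlet, gives (11). ∎

### Properties of the Hamiltonian

On the range (5), direct differentiation gives $\Phi_z=\Phi/(z+1/c)>0$. There $\Phi=z\,\mathfrak s(1/z)$, where $\mathfrak s(v)$ is a positive multiple of $(w+v_f-v)^{-1/\gamma}$. Hence $\Phi_{zz}=\mathfrak s''(1/z)/z^3>0$.

Both pieces of (6) have positive first and second derivatives in $z$. They match (5) in value and slope; at $z_-$ this uses $c=c_-$. The first piece vanishes at $z=-1/c_0$, and the second grows linearly.

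Thus $\Phi$ is $C^1$ and piecewise smooth, with $0<\Phi_z\le\bar\lambda$. Its derivative $\Phi_w$ is bounded, by inspection of (6). The first two derivatives of $\chi(\vartheta(t,a))$ in $a$ are bounded because $\chi'$ has compact support. This proves (12).

For $z$ in a bounded interval, $H$ is $C^{1,1}$ in $(a,z)$ with uniform bounds, and $H_{zz}$ is bounded below by a positive constant. Young's inequality applied to the mixed derivative gives $\mu>0$ and $C'$ such that, on this interval,

$$H(a',z')\ge H(a,z)+H_a\,(a'-a)+H_z\,(z'-z)+2\mu(z'-z)^2-C'(a'-a)^2. \tag{20}$$

The derivatives are taken at $(a,z)$. Here and below we omit the time argument of $H$.

### Proof of Lemma 2

**Step I: bounds on the chain.** The right side of (13) is measurable in time and globally Lipschitz in the state, so the chain has a global solution.

If $a_{i-1}\le\ell\xi_{i-1}$ and $a_i>\ell\xi_i$, then $z_i>\ell$, and so $\dot a_i\le0$. The same argument applies from below with slope $-1/c_0$. Induction on $i$ gives

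$$-\xi_i/c_0\le a_i\le\ell\xi_i. \tag{21}$$

In particular $|z_1|\le\ell$.

Write $H_i=H(a_i,z_i)$. For $i\ge2$ we have $\dot z_i=-(H_i-H_{i-1})/\Delta$. By (12), $\frac d{ds}|z_i|\le\Lambda|z_i|$ whenever $|z_i|\ge|z_{i-1}|$. Induction gives $|z_i|\le\ell e^{\Lambda(s-t_0)}$.

**Step II: a one-sided bound.** Put $d_i=(z_i-z_{i-1})/\Delta$, which vanishes at $t_0$. For $i\ge3$,

$$\dot d_i=-(H_i-2H_{i-1}+H_{i-2})/\Delta^2.$$

Apply (20) at $(a_{i-1},z_{i-1})$ to both neighbours and add. After absorbing the term $\Lambda|d_i|$, we obtain

$$\dot d_i\le-H_z\,\frac{d_i-d_{i-1}}\Delta-\mu d_i^2+C'',$$

with $C''$ independent of $N$. If $d_{i-1}\le M/\xi_{i-1}$ and $d_i>M/\xi_i$, it follows that

$$\dot d_i\le(2\beta M-\mu M^2+C''L^2)/\xi_i^2.$$

This is negative for large $M$. Moreover $d_2\le4\ell e^{\Lambda S}/\xi_2$. By induction, $d_i\le M/\xi_i$ for all $i\ge2$, with $M$ independent of $N$.

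**Step III: existence.** The piecewise linear interpolants of $(a_i)$ are uniformly Lipschitz, so a subsequence converges uniformly to some $a$. For each $s$, Steps I and II bound the total variation of their slopes on every interval $[\xi',L]$ with $\xi'>0$. The slopes therefore converge to $a_\xi(\cdot,s)$ in $L^1(0,L)$.

Passing to the limit in the integral form of (13) shows that $a$ solves the equation a.e. It inherits the bounds in (i), and $a_{\xi\xi}\le M/\xi$ makes it regular. Uniqueness follows from (14) with $f=0$ and $N\to\infty$.

**Step IV: comparison.** We now prove (ii). Fix $\varepsilon>0$ and a sign $\varsigma=\pm1$. Define

$$\phi_i(\xi,s)=\varsigma\big(a_i(s)-a(\xi,s)\big)-\frac{(\xi-\xi_i)^2}{2\varepsilon},\qquad \mathfrak m(s)=\max_{i,\xi}\phi_i,\qquad \mathfrak m_*=\frac{\ell'^2\varepsilon}2.$$

By (21) and the slope bound on $a$, we have $\phi_i\le\mathfrak m_*$ whenever $s=t_0$, $i=0$ or $\xi=0$.

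To differentiate the Lipschitz function $\mathfrak m$, put

$$\mathfrak m_k(s)=\frac1k\log\sum_i\int_0^Le^{k\phi_i}\,d\xi.$$

Let $\mathsf p_k$ be the probability measure on pairs $(i,\xi)$ with density $e^{k(\phi_i-\mathfrak m_k)}$. As $k\to\infty$, $\mathfrak m_k\to\mathfrak m$ and $\mathsf p_k$ concentrates on the maximizers. The derivatives $\mathfrak m_k'=\int\partial_s\phi\,d\mathsf p_k$ are uniformly bounded. Fatou's lemma thus gives $\mathfrak m'\le\limsup_k\mathfrak m_k'$ a.e.

Fix a nonexceptional $s$ with $\mathfrak m(s)>\mathfrak m_*$. Every maximizer then has $i\ge1$ and $\xi>0$. It also has $|\xi-\xi_i|\le\ell'\varepsilon$, since otherwise moving $\xi$ towards $\xi_i$ would increase $\phi_i$.

Put $z^*=\varsigma(\xi_i-\xi)/\varepsilon$, so that $\partial_\xi\phi_i=\varsigma(z^*-a_\xi)$. At a maximizer,

$$|a_i-a|\le\mathfrak m+\mathfrak m_*,\qquad \varsigma(z^*-z_i)\le\frac\Delta{2\varepsilon}. \tag{22}$$

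The second inequality is a restatement of $\phi_i\ge\phi_{i-1}$. For $i\ge1$ and a.e. $\xi$, the two equations give

$$\partial_s\phi_i\le f+\Lambda|a_i-a|+R_i,\qquad R_i=\varsigma\big[H(a_i,a_\xi)-H(a_i,z_i)\big].$$

We claim that $\limsup_k\int_{\{i\ge1\}}R\,d\mathsf p_k\le\beta\Delta/(2\varepsilon)$.

*Case $\varsigma=1$.* At a maximizer the left derivative of $\phi_i$ is nonnegative, so $a_\xi(\xi-)\le z^*$. There is no upward jump, so also $a_\xi(\xi+)\le z^*$ if $\xi<L$. Since $R_i\le\beta\max\{a_\xi-z_i,0\}$, (22) bounds the essential upper limit of $R_i$ at each maximizer by $\beta\Delta/(2\varepsilon)$. The set of maximizers is compact, and the claim follows.

*Case $\varsigma=-1$.* Let $\beta_i=H_z(a_i,z_i)\in(0,\beta]$, which does not depend on $\xi$. Convexity gives

$$R_i\le\beta_i(z_i-a_\xi)=\beta_i(z_i-z^*)-\beta_i\,\partial_\xi\phi_i.$$

The first term is continuous in $\xi$, and it is at most $\beta\Delta/(2\varepsilon)$ at maximizers. The second term integrates exactly against $\mathsf p_k$. Since $\phi_i(0,s)\le\mathfrak m_*$, it contributes at most $N\beta k^{-1}e^{k(\mathfrak m_*-\mathfrak m_k)}$, which tends to zero. The claim follows.

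We conclude that, a.e. on $\{\mathfrak m>\mathfrak m_*\}$,

$$\mathfrak m'\le f+\Lambda(\mathfrak m+\mathfrak m_*)+\frac{\beta\Delta}{2\varepsilon}.$$

Gronwall's inequality for $\max\{\mathfrak m,\mathfrak m_*\}+\mathfrak m_*$ yields

$$\mathfrak m(s)\le e^{\Lambda S}\Big(\ell'^2\varepsilon+\frac{\beta S\Delta}{2\varepsilon}+\int_{t_0}^sf\Big).$$

Finally, $\varsigma(a_i-a(\xi_i,s))\le\mathfrak m(s)$. Minimizing over $\varepsilon$ and using both signs proves (14). ∎

### Proof of Theorem 1: finite-time reconstruction

Suppose that $\alpha=j$ on $(t_0,t)$. For $s$ in this interval put

$$n(s)=|\nu(s)|+\int_{\{\xi:\,P>t_0\}}(|\eta_1|+|\eta_2|)P_s\,d\xi.$$

A change of variables gives $\int_{t_0}^tn\le\mathcal N[t_0,t]$. Since $y\in Y^j$, we also have $|y^j-y|\le|\nu|$. Where $P>t_0$, integration of (10) and (11) gives

$$|J-y|\le n,\qquad |Jw-yw_L^j(y)e^{A/\tau}|\le e^{A_+/\tau}n.$$

As $w$ is bounded and $y$ is bounded below, it follows that

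$$|w-\vartheta^j(s,A)|\le Cn(s). \tag{23}$$

Moreover $\chi^j(w)=w$ and $A_s=1-J\,\Phi^j(A_\xi,w)$. Hence

$$|A_s+H^j(s,A,A_\xi)|\le Cn(s)\quad\text{a.e. where }P>t_0. \tag{24}$$

Next we remove the unknown past. Take $t_0=t-T$ and

$$b(\xi,s)=s-t_0-\xi/c_0.$$

By (12), $b$ solves the detector equation exactly. We compare $\min\{A,b\}$ with $\min\{\hat a^j,b\}$ on $[t_0,t]$. Both vanish at $\xi=0$, and both equal $-\xi/c_0$ at $s=t_0$. Recall that two Lipschitz functions have equal gradients a.e. on the set where they agree.

- The function $\min\{\hat a^j,b\}$ is an a.e. solution. It is regular, because a minimum of locally semiconcave functions is locally semiconcave. At time $t$ it equals $\bar a^j$.
- The function $\min\{A,b\}$ satisfies the bound (24) a.e., because $A<b$ implies $P>t_0$. It is regular, because $A-b$ is strictly increasing in $\xi$, so the minimum adds at most one downward jump of the slope. At time $t$ it equals $A$, since $b(\cdot,t)\ge A_+$.

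Apply (14) to both functions with the same chain, and let $N\to\infty$. This proves (15).

For (16), first allow arbitrary mode changes. Integrating (10) gives, for $T\le s_1\le s_2$,

$$\int_{s_1}^{s_2}y-\int_{E(s_1)}^{E(s_2)}(u+\delta)=\int_{s_1}^{s_2}\!\!\int_0^L\eta_1P_s\,d\xi\,ds.$$

Comparing $Z^k(s)$ with $\int_0^{E(s)}\delta$, we obtain for every $k\in\mathcal M$

$$\Big|\operatorname*{osc}_{[t-h,t]}Z^k-D(t)\Big|\le\mathcal N(t)+2\bar u\max_{s\in[t-h,t]}|\hat A^k(s)-A(L,s)|. \tag{25}$$

Now let $\alpha=j$ on $(t-T-h,t)$ and take $k=j$. By (15), the right side of (25) is at most $C\mathcal N(t)$.

The true solution satisfies $y\in Y^j$, $w\in W^j$ and $z_-^j(w)\le A_\xi\le z_+$. Use (15), and use (23) with $t_0=t-T-h$. For a.e. $s\in[t-h,t]$, each term of $\pi^j(s)$ is then at most $C(n(s)+\mathcal N(t))$. Therefore

$$\int_{t-h}^t\pi^j\le C\mathcal N(t), \tag{26}$$

and (16) follows.

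### Lower bounds

Both $\hat A^k$ and $A(L,\cdot)$ lie in $[A_-,A_+]$. Thus (25) gives (17).

For (18), we claim that for all $k$ and $s\ge T$,

$$\operatorname{dist}(y_m(s),\widetilde Y^k)\le C\pi^k(s).$$

The function $z_-^k\circ\chi^k$ is Lipschitz, and it is at least $1/v_+$ on $W^k$. The last two terms of (8) therefore give $\bar a^k(L,s)\ge A_--C\pi^k$. Since $\bar a^k(L,s)\le A_+$, this yields $|\hat A^k-\bar a^k(L,s)|\le C\pi^k$.

Hence $w_L^k(y^k)$ lies within $C\pi^k$ of $e^{-\hat A^k/\tau}W^k$. This interval is contained in $e^{-A_-/\tau}W^k$, because $0\in W^k$. Together with $|y_m-y^k|\le\pi^k$, this proves the claim.

If $j$ is the true mode and $k\ne j$, the claim gives $g\le C(\pi^j+\pi^k)$. By (26), $\zeta^k(t)\ge hg/C-C\mathcal N(t)$. Combining this with (16) proves (18).

### Completeness

Suppose that $\zeta^j(t)=0$. On $[t-h,t]$, the function $Z^j$ is then constant and $\pi^j=0$ a.e. In particular $y_m=y^j\in Y^j$.

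The last term of (8) gives $\bar a^j\le\xi/v_-<T-\xi/c_0$ for $\xi<L$. By continuity, $\bar a^j=\hat a^j$ on $[0,L]\times[t-h,t]$. On this set define

$$A'=\hat a^j,\qquad P'=s-A',\qquad v'=1/A'_\xi,\qquad w'=w_L^j(y_m(s))\,e^{A'/\tau}.$$

Here primes label the new solution. By (8), $(v',w')\in K^j$ a.e. Let $\rho',q'$ be the corresponding density and flux.

Equation (7) says that $P'_s=y_m/q'$, which lies between two positive constants. The map $(\xi,s)\mapsto(L-\xi,P')$ is therefore bi-Lipschitz. Since $0\le A'\le A_+$, its image contains $[0,L]\times[t-h,t-A_+]$.

The quantities

$$q'P'_s=y_m(s),\qquad q'P'_s\,w'e^{P'/\tau}=y_m(s)\,w_L^j(y_m(s))\,e^{s/\tau}$$

do not depend on $\xi$. By the equivalence (19), $(\rho',v')$ is an unperturbed weak solution in mode $j$ with outflow $y_m$. It is admissible by Lemma 2(i), after $A'$ is extended as a constant in $s$ outside $[t-h,t]$.

Since $A'(L,s)\in[A_-,A_+]$, we have $A'(L,s)=\hat A^j(s)$. By (19), the inflow $F_0$ of the new solution satisfies

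$$\int_{P'(L,s_1)}^{P'(L,s_2)}(F_0-u)=Z^j(s_2)-Z^j(s_1)=0$$

for all $s_1,s_2\in[t-h,t]$. Thus $F_0=u$ a.e., which proves (c).

### ES, AURS and robustness

By (16), $r\le D+C\mathcal N$ for $t\ge T+h$. From (3) and (4),

$$D(t)\le(h+A_+)\sup|\delta|,\qquad \mathcal N(t)\le C\int_{t-T-h}^t\bar\eta.$$

This gives AURS, and it gives $r\equiv0$ in nominal operation. If $\delta=0$, the Cauchy–Schwarz inequality yields $r^2(t)\le C\int_{t-T-h}^t\bar\eta^2$. Integration in $t$ proves robustness with $\epsilon=0$.

### Sensitivity

Let $\bar\eta=0$, and let $\delta(t')\ne0$ at some $t'\ge T+h$. Put $t=t'+\theta+A_+$. Then

$$E(t)\ge t'+\theta,\qquad E(t-h)\le t-h\le t'-\theta.$$

Hence $[E(t-h),E(t)]$ contains the attack interval of length $\theta$ around $t'$, and so $D(t)\ge\delta_0\theta$. By (17) and (18),

$$r(t'+\theta+A_+)\ge r_0:=\max\big\{\delta_0\theta-B,\ \min\{\delta_0\theta,\,hg/C\}\big\}.$$

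Under either hypothesis in (d), $r_0>0$. We also have $|\delta|\le\bar\delta$ a.e., where $\bar\delta$ is $\bar u$ plus the largest flux in the operating regions. Therefore

$$\int_0^\infty r^2\ge\frac{r_0^2}{\bar\delta^2}\int_0^\infty\delta^2-r_0^2\,(T+h).$$

This completes the proof of Theorem 1. ∎

### Proof of Proposition 1

Unperturbed $C^1$ solutions satisfy

$$vw_x=-w_t-w/\tau,\qquad cv_x=v_t+w/\tau.$$

Near a congested equilibrium, this system is strictly hyperbolic with $x$ as the evolution variable. We use the classical semiglobal existence theorem [21]. On a fixed interval of the evolution variable, Cauchy data sufficiently close to an equilibrium in $C^1$ have a unique $C^1$ solution. Its $C^1$ distance from the equilibrium is at most a constant times that of the data.

In each mode $j=1,2$, prescribe at $x=L$ the data

$$y=q_\star+\varepsilon\sin\omega t,\qquad v=y/\rho^j,\qquad w=w_L^j(y).$$

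For small $\varepsilon$ we obtain time-periodic admissible solutions on $[0,L]$. Their nonlinear terms are $O(\varepsilon^2)$, so their inflows are

$$u^j=q_\star+\varepsilon\operatorname{Im}\big(\Gamma^j(i\omega)e^{i\omega t}\big)+O(\varepsilon^2).$$

Integrating the linearized system gives

$$\rho^j\Gamma^j(\kappa)=q_w\,e^{(\kappa+1/\tau)L/v}+q_v\Big(e^{-\kappa L/c}-\frac1{c\tau}\int_0^Le^{-\kappa(L-\xi)/c+(\kappa+1/\tau)\xi/v}\,d\xi\Big).$$

Here $v$, $c$ and the partial derivatives $q_w,q_v$ of $q(v,w)$ are evaluated at the $j$th equilibrium, and $q_w>0$.

The functions $\Gamma^j$ are entire. As $\kappa\to+\infty$, $\Gamma^j(\kappa)$ is asymptotic to a positive multiple of $e^{\kappa L/v_\star^j}$. Since $v_\star^1\ne v_\star^2$, there is a real $\omega\ne0$ with $\Gamma^1(i\omega)\ne\Gamma^2(i\omega)$. For this $\omega$ and small $\varepsilon$, the periodic function $u^1-u^2$ is not identically zero.

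Take $\sigma\equiv2$ and $q_s=u^2-U_2$. Mode 2 without attack and mode 1 with $\delta=u^1-u^2$ then produce identical data, and hence identical residuals. ES in the first case gives $\int_0^\infty r^2<\infty$. Sensitivity in the second gives $\int_0^\infty r^2=\infty$, a contradiction. ∎
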